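\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{result}{Result}
\newtheorem{lemma}[result]{Lemma}
\newtheorem{definition}[result]{Definition}
\newenvironment{remarks}{\par\smallskip\noindent\textbf{Remarks.}\begin{itemize}}{\end{itemize}}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\g}{\mathfrak g}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}

\title{Spectral properties of long products of free operators:\\ a single ring theorem without bi-invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the product $M_n$ of $n$ $*$-free copies of a bounded operator $A$, which models a product of large independent rotationally invariant matrices. The factor need not be bi-invariant, centered or normal. We prove that, unless $A$ is a scalar, the Brown measure of $M_n$ approaches the Haagerup--Larsen single ring law in total variation as $n\to\infty$. If $A$ is invertible and not a multiple of a unitary, we find the exact exponential rate. In that case, for large $n$, the spectrum is a ring between two analytic curves and carries a positive analytic density. We also give an explicit determinant estimate for factors with different distributions. The proofs rest on a system of scalar subordination equations for non-Hermitian products.
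\end{abstract}

\section{Introduction}

Independent random matrices that are rotationally invariant, meaning invariant in law under unitary conjugation, become free as their dimension grows. The singular values of their product are then given by Voiculescu's $S$-transform \cite{V,NS}. The complex eigenvalues are harder to describe. For general factors one has the matrix equations of Burda, Janik and Nowak \cite{BJN}, the operator-valued algorithm of Belinschi, \'Sniady and Speicher \cite{BSS}, and the replica equations of Bousseyroux and Potters \cite{BP}. These treat individual examples, but the shape of the spectrum is difficult to read from them.

Bi-invariant matrices are the exception. Their limits have the form $UX$, with $U$ a Haar unitary free from $X$, and they obey the single ring theorem \cite{FZ,HL,GKZ}. Write $\rho_X$ for the Brown measure of $X$ \cite{Br} and $F_X(r)=\rho_X(|z|\le r)$. By Haagerup and Larsen \cite[Theorem 4.4]{HL}, $\rho_{UX}$ is invariant under rotations. If $X^*X$ is a scalar, it is uniform on a circle. Otherwise it gives mass $\tau(\ker X)$ to the origin, and
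\begin{equation}\label{HL}
F_{UX}\big(S_{X^*X}(-p)^{-1/2}\big)=1-p,\qquad 0\le p<1-\tau(\ker X),
\end{equation}
where $\tau$ is the normalized trace. In particular, radial quantiles multiply under free multiplication.

Some products follow this law although no factor is bi-invariant. This is known for two free even self-adjoint elements \cite[Lecture 15]{NS} and for centered elliptic matrices \cite{BJW,ORSV}. Bousseyroux and Potters \cite[Result 3]{BP} propose it for a symmetrically distributed factor times a centered one. Each of these statements relies on a symmetry of the factors. The closest rigorous work on many non-centered factors is that of Driver, Hall, Ho, Kemp, Nemish, Nikitopoulos and Parraud \cite{Lima}. They compute the Brown measure for factors $1+B_j$, where the $B_j$ are bi-invariant and identically distributed.

Here we show that no symmetry is needed when the product is long. For every bounded non-scalar factor, the Brown measure of the product of $n$ free copies approaches the law \eqref{HL} in total variation. This includes positive definite factors and projections, for which a product of two factors has real spectrum. For invertible factors that are not multiples of unitaries, we also determine the spectrum, the self-overlap and the rate of convergence. Our tool is a multiplicative subordination relation of the kind asked for in \cite[Section 2]{BP}.

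Throughout, operators are bounded elements of a von Neumann algebra with a faithful normal tracial state $\tau$, and ``free'' means $*$-free. The dimension has thus already been sent to infinity. We do not address the convergence of empirical eigenvalue distributions to Brown measures. The consequences for finite matrices are stated in Section~\ref{matrices}.

\section{Main result}

We first recall the transforms that we need. Put $|X|^2=X^*X$ and $\|X\|_2^2=\tau(|X|^2)$. The Fuglede--Kadison determinant is $\Delta(X)=\exp\tau(\log|X|)$, and $\rho_X=\frac1{2\pi}\nabla^2\log\Delta(z-X)$. For $z\in\C$ and $s>0$ let
\begin{equation}
R_X(z,s)=(|X-z|^2+s^2)^{-1},\qquad \g_X(z,s)=\tau\big[(z-X)^*R_X(z,s)\big].
\end{equation}
As $s\downarrow0$, $\g_X(\cdot,s)$ converges as a distribution to the Cauchy transform $\g_X$ of $\rho_X$, and $\partial_{\bar z}\g_X=\pi\rho_X$. With the normalization of \cite{BP}, the self-overlap is
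\[
\mathcal O_X(z)=\lim_{s\downarrow0}\big(s\,\tau[R_X(z,s)]\big)^2 .
\]
The letter $U$ denotes a Haar unitary free from all the other operators.

\begin{definition}
For $A\ne0$, with $R_t=(A^*A+t^2)^{-1}$, set
\begin{equation}\label{chi}
\theta(A)=\sup_{t>0}\,2t\,|\tau(AR_t)|,\qquad
\chi(A)=\sup_{t>0}\frac{|\tau(AR_t)|}{\sqrt{\tau(R_t)\,\tau(A^*AR_t)}} .
\end{equation}
\end{definition}

Both numbers are unchanged when $A$ is multiplied by a nonzero scalar. They vanish exactly when $\tau(A(A^*A)^k)=0$ for all $k\ge0$. Lemma~\ref{gap} shows that $\theta(A)\le\chi(A)<1$ for every non-scalar $A$.

Let $\Phi_n(re^{i\varphi})=r^{1/n}e^{i\varphi}$. If $M_n$ is a product of $n$ free copies of $A$, then by \eqref{HL} this bijection sends $\rho_{UM_n}$ to the fixed measure $\rho_{UA}$.

\begin{result}\label{main}
Let $A$ be a bounded operator that is not a scalar, and let $M_n$ be the product of $n$ free copies of $A$. Let $\widehat\rho_n$ be the image of $\rho_{M_n}$ under $\Phi_n$, and fix $\kappa\in(\chi(A),1)$. As $n\to\infty$:
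\begin{enumerate}
\item[(i)] $\|\widehat\rho_n-\rho_{UA}\|_{\TV}\to0$.
\item[(ii)] The spectral radius of $M_n$ is $\|A\|_2^n\,(1+O(\kappa^n))$.
\end{enumerate}
Suppose in addition that $A$ is invertible and is not a multiple of a unitary.
\begin{enumerate}
\item[(iii)] For all large $n$ there are real-analytic periodic functions
\[
r_+(\varphi)=\|A\|_2^n\,(1+O(\kappa^n)),\qquad r_-(\varphi)=\|A^{-1}\|_2^{-n}\,(1+O(\kappa^n))
\]
such that
\begin{equation}\label{ring}
\spec M_n=\supp\rho_{M_n}=\{re^{i\varphi}: r_-(\varphi)\le r\le r_+(\varphi)\}.
\end{equation}
The measure $\rho_{M_n}$ is absolutely continuous, and its density is real-analytic and strictly positive on this closed ring. Uniformly in the interior,
\[
|z|^2\mathcal O_{M_n}(z)=F(1-F)+O(\kappa^n),\qquad F=F_{UA}(|z|^{1/n}).
\]
\item[(iv)] The exact rate is $\displaystyle\lim_{n\to\infty}\|\widehat\rho_n-\rho_{UA}\|_{\TV}^{1/n}=\chi(A)$.
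\end{enumerate}
\end{result}

\begin{remarks}
\item Statement (i) fails for a nonzero scalar, so the hypothesis cannot be removed.
\item The limit depends only on the singular values of $A$. The rest of its distribution enters through the rate.
\item For unitary $A$, (i) is a local limit theorem on the circle, of the type proved in \cite{AWZ}.
\item Statement (ii) cannot be obtained from the norm. When $A^*A$ is not a scalar, $\|M_n\|$ has order $\sqrt n\,\|A\|_2^n$ \cite{K2}.
\end{remarks}

We now state the equations behind Result~\ref{main}. For $0<p<1$ and $\xi$ in the open unit disc $\DD$, we always write
\[
q=1-p,\qquad D=1-|\xi|^2,\qquad \alpha=p+q|\xi|^2,\qquad \beta=q+p|\xi|^2 .
\]
For an operator $Y$ put
\begin{equation}
Q_{p,\xi}(Y)=p\,|Y-\bar\xi|^2+q\,|1-\xi Y|^2=\alpha Y^*Y-\xi Y-\bar\xi Y^*+\beta .
\end{equation}
Since $\alpha\beta-|\xi|^2=pqD^2$, we have for every $r>0$
\begin{equation}\label{coord}
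Q_{p,\xi}(X/r)=\frac{\alpha}{r^2}\big(|X-z|^2+s^2\big),\qquad
z=\frac{r\bar\xi}{\alpha},\qquad s=\frac{r\sqrt{pq}\,D}{\alpha}.
\end{equation}
We call $(p,\xi,r)$ \emph{coordinates} of $(z,s)$. For each $r>0$, every point of $\C\times(0,\infty)$ has exactly one such pair $(p,\xi)$. It depends continuously on $(z,s,r)$ and is given by
\begin{equation}\label{inverse}
\frac{\xi}{1+|\xi|^2}=\frac{r\bar z}{r^2+|z|^2+s^2},\qquad
\alpha=\frac{r^2(1+|\xi|^2)}{r^2+|z|^2+s^2},\qquad p=\frac{\alpha-|\xi|^2}{D}.
\end{equation}
These formulas give $pqD^2=\alpha^2s^2/r^2>0$, so that indeed $0<p<1$.

\begin{definition}
Let $K=D\,Q_{p,\xi}(Y)^{-1}$. We say that $Y$ is \emph{balanced} at $(p,\xi)$ if $\tau(YKY^*)=\tau(K)$. Its \emph{transmission} is then
\begin{equation}\label{trans}
h=\frac{\gamma-\bar\xi}{1-\bar\xi\bar\gamma},\qquad \gamma=\frac{\tau(YK)}{\tau(K)} .
\end{equation}
\end{definition}

Cauchy--Schwarz gives $|\gamma|\le1$, and hence $|h|\le1$.

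\begin{result}\label{sub}
Let $A_1,\dots,A_n$ be free and nonzero, and let $M=A_n\cdots A_1$. Call a family $p\in(0,1)$, $\xi\in\DD$, $r_j>0$, $h_j\in\overline\DD$ a \emph{solution} if, for every $j$,
\begin{equation}\label{system}
A_j/r_j\ \text{ is balanced at }(p,\omega_j)\text{ with transmission }h_j,\qquad \omega_j=\xi\prod_{k\ne j}h_k .
\end{equation}
Set $r=\prod_jr_j$, $h=\prod_jh_j$, $\lambda=\xi h$ and $P=(1-|\lambda|^2)/|1-\lambda|^2$.
\begin{enumerate}
\item[(a)] For every solution, $M/r$ is balanced at $(p,\xi)$ with transmission $h$. At the point $(z,s)$ with coordinates $(p,\xi,r)$,
\begin{equation}\label{green}
\tau[R_M(z,s)]=\frac{\alpha P}{r^2D},\qquad z\,\g_M(z,s)=\frac1{1-\lambda}-\frac{p}{\alpha}P .
\end{equation}
\item[(b)] Every $(z,s)\in\C\times(0,\infty)$ arises in this way from a solution.
\end{enumerate}
\end{result}

\begin{remarks}
\item The $j$th condition involves only $\tau[R_{A_j}]$ and $\g_{A_j}$ at the point with coordinates $(p,\omega_j,r_j)$. Every solution gives the correct answer, so there is no branch to select.
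\item For unitary factors, $r_j=1$ and $p$ drops out. One recovers the subordination equations on the circle \cite{Bi,BB}. For $\xi=0$ one has $r_j^{-2}=S_{A_j^*A_j}(-p)$, and one recovers the multiplicativity of the $S$-transform.
\item The single ring corresponds to $\omega_1=\dots=\omega_n=0$. In a long product each $\omega_j$ is a product of many numbers of modulus at most one. This is the mechanism behind Result~\ref{main}.
\end{remarks}

\section{Applications}

\subsection{Factors with different distributions}

The next estimate compares $M$ with $UM$ uniformly in the plane. It involves no norm, condition number or regularity of the factors.

\begin{result}\label{det}
Let $A_1,\dots,A_n$ be free and nonzero, let $M=A_n\cdots A_1$, and put
\begin{equation}\label{eps}
\varepsilon=\exp\Big(\frac12-\frac1{10}\sum_{j=1}^n\big(1-\theta(A_j)^2\big)\Big).
\end{equation}
If $\varepsilon<1$, then for every $z\ne0$,
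\begin{equation}
1-\varepsilon\le\frac{\Delta(z-M)}{\Delta(z-UM)}\le1+\varepsilon .
\end{equation}
\end{result}

\begin{remarks}
\item Taking the Laplacian gives, for $\psi\in C_c^\infty(\C)$,
\[
\Big|\int\psi\,d\rho_M-\int\psi\,d\rho_{UM}\Big|\le\frac{-\log(1-\varepsilon)}{2\pi}\,\|\nabla^2\psi\|_{L^1}.
\]
The last norm is invariant under dilations, so the bound is the same at every scale.
\item For an infinite sequence of factors, $\varepsilon\to0$ as soon as $\sum_j(1-\theta(A_j))=\infty$. The factors may therefore tend to the identity, provided they do so slowly.
\end{remarks}

For well-conditioned factors the geometric conclusions hold as well.

\begin{result}\label{uniform}
For every $C>1$ there are $\kappa<1$ and $n_0$ with the following property. Let $n\ge n_0$ and let $A_1,\dots,A_n$ be free, with
\[
\|A_j\|\le C,\qquad \|A_j^{-1}\|\le C,\qquad \|A_j^*A_j-\tau(A_j^*A_j)\|_2\ge1/C .
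\]
Then $M=A_n\cdots A_1$ satisfies $\|\rho_M-\rho_{UM}\|_{\TV}\le\kappa^n$. Its spectrum and the support of $\rho_M$ are the same ring, of the form \eqref{ring}, on which $\rho_M$ has a positive real-analytic density. The functions $r_+$ and $r_-$ are real-analytic and equal $\prod_j\|A_j\|_2$ and $\prod_j\|A_j^{-1}\|_2^{-1}$ up to relative errors at most $\kappa^n$.
\end{result}

\subsection{Case where the single ring law is exact}

\begin{result}\label{exact}
Let $A_1,\dots,A_n$ be free and nonzero, and suppose that $\theta(A_j)=0$ for at least two indices $j$. Let $M=A_n\cdots A_1$. Then $|z-M|$ and $|z-UM|$ have the same distribution for every $z$. In particular $\rho_M=\rho_{UM}$.
\end{result}

\begin{proof}
If $U/r$ is balanced at $(p,\omega)$, then $r=1$ and $K=(1-|\omega|^2)|1-\omega U|^{-2}$. Hence $\gamma=\bar\omega$, so a Haar unitary always has transmission zero.

Fix $(z,s)$ and take a solution for the family $A_1,\dots,A_n,U,U'$, where $U'$ is a second free Haar unitary. All the $\omega_j$ vanish. Consequently $h_j=0$ whenever $\theta(A_j)=0$. There are two such indices, so deleting $U$ and $U'$ leaves a solution for $A_1,\dots,A_n$, with the same $p,\xi,r$ and with $\lambda=0$. By \eqref{green}, $\tau[R_M(z,s)]=\tau[R_{U'UM}(z,s)]$. This holds for all $s>0$, and $U'U$ is a Haar unitary free from $M$.
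\end{proof}

\begin{remarks}
\item If $A$ and $-A$ have the same $*$-distribution, then $\theta(A)=0$. This covers the Brown measures of the even and elliptic products mentioned in the introduction.
\item The condition $\theta=0$ on the second factor cannot be replaced by $\tau=0$; see Section~\ref{counter}.
\end{remarks}

\subsection{Stability exponents and finite matrices}\label{matrices}

Goldhirsch, Sulem and Orszag \cite{GSO} conjectured that the eigenvalues of a long product grow at the same exponential rates as its singular values. For bi-invariant matrices of fixed size this was proved by Reddy \cite{Re}. For free factors the singular values are understood: the law of $|M_n|^{1/n}$ converges to the law of $|z|$ under $\rho_{UA}$ \cite{K1,Tu,HM}. Result~\ref{main}(i) supplies the other half. For every bounded non-scalar $A$, the law of $|z|^{1/n}$ under $\rho_{M_n}$ has the same limit. Away from the origin, the argument of $z$ becomes uniform and independent of the modulus.

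Now let $A^{(N)}$ be deterministic $N\times N$ matrices converging strongly to $A$, meaning that the normalized traces and the norms of all $*$-polynomials converge. Let $M_n^{(N)}$ be the product of $n$ independent Haar unitary conjugates of $A^{(N)}$. Collins and Male \cite{CM} show that these conjugates converge strongly, almost surely, to free copies of $A$. The least singular value of $z-M_n^{(N)}$ therefore converges to that of $z-M_n$. The convergence is locally uniform, since this function of $z$ is $1$-Lipschitz. Under the hypotheses of Result~\ref{main}(iii), for each fixed large $n$, every neighbourhood of the ring \eqref{ring} thus almost surely contains all the eigenvalues of $M_n^{(N)}$ for $N$ large.

\section{Examples}

\subsection{Wishart factors}

Let $W$ have the Marchenko--Pastur law of mean one and ratio $c\in(0,1)$, so that $\tau(W^2)=1+c$ and $\tau(W^{-2})=(1-c)^{-3}$. A product of two free copies has positive spectrum. For every $n$, the moments $\tau(M_n^k)$ are those of a measure on $(0,\infty)$. Nevertheless, for large $n$ the spectrum of $M_n$ is a full ring around the origin, with radii asymptotic to $(1-c)^{3n/2}$ and $(1+c)^{n/2}$. Letting $t\to\infty$ in \eqref{chi} gives $\chi(W)\ge(1+c)^{-1/2}$. By Result~\ref{main}(iv), the single ring law is not exact for any large $n$.

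\subsection{Cyclic projections}

Let $A$ be a projection of trace $a\in(0,1)$. Then $\theta(A)=a$ and $\chi(A)=\sqrt a$. The operator $M_n$ is one sweep of the method of cyclic projections through $n$ subspaces in free position. Its spectral radius is $a^{n/2}(1+O(\kappa^n))$ for every $\kappa\in(\sqrt a,1)$. In total variation,
\[
\widehat\rho_n\longrightarrow(1-a)\,\delta_0+\frac{1-a}{\pi(1-|z|^2)^2}\,\mathbf 1_{\{|z|^2\le a\}}\,d^2z .
\]

\subsection{A centered product that is not a ring}\label{counter}

Let $A$ be a self-adjoint unitary of trace zero, let $\Pi$ be a free projection of trace $a\in(0,1/2)$, and put $B=\Pi-a$. Then $A$ and $-A$ have the same distribution, and $\tau(B)=0$. Each eigenspace of $A$ meets $\ker\Pi$ in a subspace of trace $1/2-a$, on which $AB$ acts as $a$ or as $-a$. We have the general inequality
\begin{equation}\label{atom}
\rho_X(\{c\})\ge\tau(\ker(X-c)),
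\end{equation}
because the Brown measure splits along an invariant projection \cite{Br,HS}. Thus $\rho_{AB}$ has atoms at $\pm a$ and is not invariant under rotations. Symmetry of one factor and centering of the other, the conditions in \cite[Result 3]{BP}, are therefore not sufficient by themselves.

\appendix
\section{Appendices}

\subsection{Identities for one factor}

Given $\xi\in\DD$ and $h\in\overline\DD$, put $\lambda=\xi h$ and
\begin{equation}\label{Pm}
P=\frac{1-|\lambda|^2}{|1-\lambda|^2}=\frac1{1-\lambda}+\frac{\bar\lambda}{1-\bar\lambda},\qquad
m=\frac h{1-\lambda}+\frac{\bar\xi}{1-\bar\lambda}.
\end{equation}
Direct calculation gives
\begin{equation}\label{Pm2}
m-\bar\xi P=\frac{Dh}{1-\lambda},\qquad P-\bar\xi\bar m=\frac D{1-\lambda}.
\end{equation}

\begin{lemma}\label{one}
$Y$ is balanced at $(p,\xi)$ with transmission $h$ if and only if
\[
\tau(K)=\tau(YKY^*)=P,\qquad \tau(YK)=m .
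\]
If this holds for $Y=M/r$, then \eqref{green} holds.
\end{lemma}

\begin{proof}
The ``if'' part follows from \eqref{Pm2}. Conversely, for balanced $Y$ the identity $\tau(Q_{p,\xi}(Y)K)=D$ reads $\tau(K)\,d=D$, where $d=1+|\xi|^2-2\Re(\xi\gamma)$. By \eqref{trans}, $1-\lambda=d/(1-\bar\xi\bar\gamma)$. Therefore
\[
\frac1{1-\lambda}=\frac{(1-\bar\xi\bar\gamma)\tau(K)}D,\qquad \frac h{1-\lambda}=\frac{(\gamma-\bar\xi)\tau(K)}D .
\]
Substitution in \eqref{Pm} gives $P=\tau(K)$ and $m=\gamma\tau(K)$.

For $Y=M/r$, equation \eqref{coord} gives $R_M=\alpha K/(r^2D)$. This proves the first formula in \eqref{green} and shows that $z\g_M=(|\xi|^2P/\alpha-\bar\xi\bar m)/D$. The second formula follows from \eqref{Pm2} and $\alpha-|\xi|^2=pD$.
\end{proof}

\begin{lemma}\label{gap}
Let $A\ne0$. If $A/r$ is balanced at $(p,\xi)$ with transmission $h$, then
\begin{equation}\label{loss}
1-|h|^2\ge\tfrac14\big(1-\theta(A)^2\big)\big(1-|\xi|^2\big).
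\end{equation}
Moreover $\theta\le\chi\le1$ and $1-\chi^2\ge(1-\theta^2)/4$. If $A$ is not a scalar, then $\theta(A)<1$.
\end{lemma}

\begin{proof}
Let $Y=A/r$. Since $2\Re(\bar hm)=|h|^2(P+1)+(P-1)$, Lemma~\ref{one} gives
\[
\tau(|Y-h|^2K)=\tau(|1-\bar hY|^2K)=(1+|h|^2)P-2\Re(\bar hm)=1-|h|^2 .
\]
Also $Q_{p,\xi}(Y)\le2(1+Y^*Y)$, so $K\ge\frac D2(1+Y^*Y)^{-1}$. Adding the two traces, we get
\begin{align*}
2(1-|h|^2)&\ge\frac D2\,\tau\Big[\big((1+|h|^2)(1+Y^*Y)-2\bar hY-2hY^*\big)(1+Y^*Y)^{-1}\Big]\\
&\ge\frac D2\big(1+|h|^2-2\theta|h|\big)\ge\frac D2(1-\theta^2).
\end{align*}
This is \eqref{loss}.

For $t>0$ set
\begin{equation}\label{axis}
p=\tau(A^*AR_t),\qquad q=t^2\tau(R_t),\qquad r^2=pt^2/q .
\end{equation}
Then $A/r$ is balanced at $(p,0)$, and the modulus of its transmission is the quotient in \eqref{chi}. Thus $\chi\le1$, and \eqref{loss} gives $1-\chi^2\ge(1-\theta^2)/4$. Since $2t|\tau(AR_t)|$ is $2\sqrt{pq}$ times that quotient, $\theta\le\chi$.

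Finally, for $c=te^{i\varphi}$,
\begin{equation}\label{dist}
1-2t\,\Re\big(e^{-i\varphi}\tau(AR_t)\big)=\tau(|A-c|^2R_t)\ge\frac{\|A-c\|_2^2}{\|A\|^2+|c|^2}.
\end{equation}
We have $\|A-c\|_2\ge\max(\|A-\tau(A)\|_2,\ |c|-\|A\|)$. If $A$ is not a scalar, the right side of \eqref{dist} is therefore bounded below by a positive constant independent of $c$.
\end{proof}

\subsection{Proof of Result \ref{sub}}

We expand the inverse of $Q_{p,\xi}(M/r)$ in alternating products of centered elements. Such expansions were used for ordinary resolvents by Haagerup \cite{Ha} and Lehner \cite{Le}. Here a conserved flux gives weak convergence for all values of the parameters.

\paragraph{States.} Fix $p$, and let operators act on $L^2(\tau)$ by left multiplication. A \emph{state} is a pair $\sigma=(f,g)$ of vectors. We associate with it
\[
v=f+g,\qquad u=pf-qg,\qquad J(\sigma)=\Re\langle v,u\rangle=p\|f\|^2-q\|g\|^2+(p-q)\Re\langle f,g\rangle .
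\]
For a number $|c|\le1$ and an operator $Y$, write
\[
\sigma\xrightarrow{c}\sigma'\quad\text{if } f'=cf,\ g=\bar cg';
\qquad\qquad
\sigma\xRightarrow{Y}\sigma'\quad\text{if } v'=Yv,\ u=Y^*u'.
\]
The second relation implies $J(\sigma)=J(\sigma')$. The first implies $\langle f,g\rangle=\langle f',g'\rangle$, and so
\begin{equation}\label{flux}
J(\sigma)-J(\sigma')=(1-|c|^2)\big(p\|f\|^2+q\|g'\|^2\big)\ge0 .
\end{equation}

A pair of states $(\sigma^-,\sigma^+)$ is \emph{closed at $\xi$ with sources} $(c_0,c_1)\in\C^2$ if
\[
f^-=\xi(f^++c_1)+c_0,\qquad g^+=\bar\xi(g^-+c_0)+c_1 .
\]
With zero sources this says $\sigma^+\xrightarrow{\xi}\sigma^-$. The two conditions are equivalent to $D(f^++c_1)=v^+-\bar\xi v^-$ and $D(g^-+c_0)=v^--\xi v^+$. Since $u=f-qv=pv-g$, they are also equivalent to
\begin{equation}\label{closed}
D(u^++c_1)=\alpha v^+-\bar\xi v^-,\qquad D(u^--c_0)=\xi v^+-\beta v^- .
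\end{equation}
Hence, given the sources, a closed pair is determined by $v^-$ and $v^+$, which are arbitrary. For any $Y$, with $K=D\,Q_{p,\xi}(Y)^{-1}$, a closed pair satisfies
\begin{equation}\label{key}
Y^*u^+-u^-=K^{-1}v^--c_0-c_1Y^*+D^{-1}(\alpha Y^*-\xi)(v^+-Yv^-).
\end{equation}

A pair of scalar states with $\sigma^-\xrightarrow{h}\sigma^+$ is closed exactly when
\begin{equation}\label{scalar}
f^-=\frac{c_0+\xi c_1}{1-\lambda},\qquad g^+=\frac{\bar\xi c_0+c_1}{1-\bar\lambda}.
\end{equation}
This is a linear bijection between such pairs and sources. In this case
\begin{equation}\label{scalarv}
v^-=c_0P+c_1\bar m,\qquad v^+=c_0m+c_1P .
\end{equation}

\begin{lemma}\label{scatter}
Let $Y$ be balanced at $(p,\omega)$ with transmission $h$. To each scalar pair $\sigma^-\xrightarrow{h}\sigma^+$ one can assign, linearly, states $e^-,e^+$ whose entries are centered elements of $W^*(Y)$, such that
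\[
\sigma^-+e^-\xRightarrow{Y}\sigma^++e^+,\qquad e^+\xrightarrow{\omega}e^- .
\]
\end{lemma}

\begin{proof}
Take the sources for which the scalar pair is closed at $\omega$. Let $(\tilde\sigma^-,\tilde\sigma^+)$ be the closed pair with the same sources and with $\tilde v^-=K(c_0+c_1Y^*)$, $\tilde v^+=Y\tilde v^-$. By \eqref{key}, $\tilde\sigma^-\xRightarrow{Y}\tilde\sigma^+$. Lemma~\ref{one} and \eqref{scalarv} give $\tau(\tilde v^\pm)=v^\pm$, and then \eqref{closed} gives $\tau(\tilde u^\pm)=u^\pm$. The differences $e^\pm=\tilde\sigma^\pm-\sigma^\pm$ are therefore centered, and they form a closed pair with zero sources.
\end{proof}

\paragraph{Proof of (a).} Put $Y_j=A_j/r_j$ and $Y=Y_n\cdots Y_1$. A \emph{word} is a finite sequence $w=(j_1,\dots,j_k)$ in $\{1,\dots,n\}$ whose neighbouring letters differ. Let $H_w\subset L^2(\tau)$ be the closed span of the products $X_1\cdots X_k$ with $X_i\in W^*(A_{j_i})$ centered, and let $H_\emptyset=\C1$. By freeness these spaces are mutually orthogonal. If $w$ does not begin with $j$, centered elements of $W^*(A_j)$ map $H_w$ into $H_{jw}$.

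Fix sources $(c_0,c_1)$. For each word we construct a chain $\sigma^w=(\sigma_0^w,\dots,\sigma_n^w)$ of states with entries in $H_w$, with two properties:
\begin{itemize}
\item $\sigma_{j-1}^w\xrightarrow{h_j}\sigma_j^w$ whenever $w$ does not begin with $j$;
\item $(\sigma_0^w,\sigma_n^w)$ is closed at $\xi$, with sources $(c_0,c_1)$ if $w=\emptyset$ and with zero sources otherwise.
\end{itemize}
For $w=\emptyset$, define $f_0$ and $g_n$ by \eqref{scalar} with $h=\prod_jh_j$. Then propagate $f$ forwards and $g$ backwards.

Suppose that $\sigma^w$ is known and that $w$ does not begin with $j$. Each entry of $e^\pm$ in Lemma~\ref{scatter}, applied to $Y_j$, has the form $Tf^-+T'g^+$ with fixed centered $T,T'\in W^*(A_j)$. Substitute the vectors $f_{j-1}^w$ and $g_j^w$ for $f^-$ and $g^+$. This defines $\sigma_{j-1}^{jw}$ and $\sigma_j^{jw}$, with entries in $H_{jw}$, such that
\begin{equation}\label{pair}
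\sigma_{j-1}^w+\sigma_{j-1}^{jw}\xRightarrow{Y_j}\sigma_j^w+\sigma_j^{jw},\qquad
\sigma_j^{jw}\xrightarrow{\omega_j}\sigma_{j-1}^{jw}.
\end{equation}
Now $\omega_j=h_{j+1}\cdots h_n\,\xi\,h_1\cdots h_{j-1}$. We can therefore complete the chain along the route $j,\dots,n,0,\dots,j-1$, propagating $f$ forwards from $j$ and $g$ backwards from $j-1$. Both properties then hold for $jw$.

We next bound these chains. Put $E_{jw}=J(\sigma_j^{jw})-J(\sigma_{j-1}^{jw})$. Propagation does not increase norms and $|\omega_j|\le|\xi|$, so \eqref{flux} gives
\[
E_{jw}=(1-|\omega_j|^2)\big(p\|f_j^{jw}\|^2+q\|g_{j-1}^{jw}\|^2\big)\ge c\,\|\sigma^{jw}\|^2,
\]
with $c>0$ depending only on $p,\xi,n$. The first relation in \eqref{pair} conserves $J$, and $H_w\perp H_{jw}$. Hence $E_{jw}=J(\sigma_{j-1}^w)-J(\sigma_j^w)$. For a nonempty word $w$ with first letter $j_1$, the sum telescopes:
\[
\sum_{j\ne j_1}E_{jw}=E_w+J(\sigma_0^w)-J(\sigma_n^w)\le E_w .
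\]
The inequality is \eqref{flux} for $\sigma_n^w\xrightarrow{\xi}\sigma_0^w$. It follows that $\sum_{|w|=k}\|\sigma^w\|^2$ is bounded in $k$.

Consider the chain $\sum_{|w|\le k}\sigma^w$, and denote its components by $v_j^{(k)},u_j^{(k)}$. Its two ends form a closed pair with sources $(c_0,c_1)$. For a given $j$, group the words into pairs $(w,jw)$. By \eqref{pair}, the relation $\xRightarrow{Y_j}$ holds between positions $j-1$ and $j$ once we remove the words of length exactly $k$ that do not begin with $j$. The removed sums are bounded, and they are orthogonal for different $k$. They therefore tend weakly to zero. Composing over $j$ gives
\[
v_n^{(k)}-Yv_0^{(k)}\rightharpoonup0,\qquad u_0^{(k)}-Y^*u_n^{(k)}\rightharpoonup0 .
\]
By \eqref{key}, $v_0^{(k)}\rightharpoonup K(c_0+c_1Y^*)$ and $v_n^{(k)}\rightharpoonup YK(c_0+c_1Y^*)$. Only the empty word contributes to the trace, so \eqref{scalarv} yields
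\[
\tau[K(c_0+c_1Y^*)]=c_0P+c_1\bar m,\qquad \tau[YK(c_0+c_1Y^*)]=c_0m+c_1P .
\]
The sources are arbitrary, and Lemma~\ref{one} gives (a).

\paragraph{Proof of (b).} Fix $(z,s)$, and suppose first that the $A_j$ are invertible. We define a map on the compact convex set
\[
\prod_j\big[\,\|A_j^{-1}\|^{-1},\|A_j\|\,\big]\times\overline\DD^{\,n}.
\]
Given $(r_j,h_j)_j$, obtain $(p,\xi)$ from \eqref{inverse} with $r=\prod_jr_j$. Put $\omega_j=\xi\prod_{k\ne j}h_k$ and $T_j=Q_{p,\omega_j}(A_j/r_j)^{-1}$. The image $(r_j',h_j')_j$ is given by
\[
r_j'=\Big(\frac{\tau(A_j^*A_jT_j)}{\tau(T_j)}\Big)^{1/2},\qquad
\gamma_j=\frac{\tau(A_jT_j)}{r_j'\,\tau(T_j)},\qquad
h_j'=\frac{\gamma_j-\bar\omega_j}{1-\bar\omega_j\bar\gamma_j}.
\]
Since $|\gamma_j|\le1$, this is a continuous self-map. By Brouwer's theorem it has a fixed point, and a fixed point is a solution.

In general, write $A_j=V_j|A_j|$ with $V_j$ a unitary in the finite algebra $W^*(A_j)$. Take a solution for the free invertible factors $V_j(|A_j|+\delta)$. By (a) and \eqref{coord}, as $\delta\downarrow0$,
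\[
\prod_jr_j^2\longrightarrow\frac{\tau[M^*M\,R_M(z,s)]}{\tau[R_M(z,s)]}.
\]
The limit is positive because $\|M\|_2=\prod_j\|A_j\|_2>0$. As $r_j\le\|A_j\|+\delta$, each $r_j$ is also bounded away from zero. By \eqref{inverse}, $(p,\xi)$ converges in $(0,1)\times\DD$. Any limit point of these solutions is a solution for the $A_j$. \qed

\subsection{Proof of Result \ref{det}}\label{detproof}

\paragraph{Every solution has $|h|\le\varepsilon$.} Let $\ell=|\lambda|^2<1$, $\theta_j=\theta(A_j)$ and $T=\frac15\sum_j(1-\theta_j^2)$. Since $\lambda=\omega_jh_j$, we have $1-\ell\le(1-|\omega_j|^2)+(1-|h_j|^2)$. Multiplying by $(1-\theta_j^2)/4$ and using \eqref{loss}, we obtain
\[
1-|h_j|^2\ge\tfrac15(1-\theta_j^2)(1-\ell).
\]
Therefore $\ell\le|h|^2\le e^{-T(1-\ell)}$. If $\ell>0$, this gives $T(1-\ell)\le\log(1/\ell)\le(1-\ell)/\ell$. So $T\ell\le1$ in all cases, and $|h|^2\le e^{1-T}=\varepsilon^2$.

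\paragraph{An interpolation.} Multiplying $A_1$ by a scalar, we may take the point in the statement to be $1$. For $0\le t<1$ and $\eta\ge0$ put
\[
L(p,t)=\tau\log Q_{p,t}(M),\qquad G_\eta(t)=\sup_{0<p<1}\big[L(p,t)+\eta\sqrt{pq}\,\big].
\]
We have $Q_{1/2,t}(M)\ge t|M-1|^2$, and $Q_{p,t}(M)\le|M-1|^2+C(1-t)$ uniformly in $p$. Hence
\begin{equation}\label{end}
\lim_{t\uparrow1}G_0(t)=2\log\Delta(1-M).
\end{equation}

Let $\eta>0$. The function $L$ is concave in $p$, since $Q_{p,t}$ is affine in $p$. The function $\sqrt{pq}$ has negative second derivative and infinite slopes at both ends. The supremum is thus attained at a unique interior point $p=p(t)$, which is smooth in $t$, and $G_\eta'(t)=\partial_tL(p(t),t)$. At this point put $k_0=\tau(K)$ and $k_1=\tau(MKM^*)$, where $K=D\,Q_{p,t}(M)^{-1}$. From
\[
\partial_pQ=D(M^*M-1),\qquad Q-t\,\partial_tQ=(p-qt^2)M^*M+q-pt^2
\]
we get
\begin{equation}\label{crit}
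k_1-k_0=\eta\,\frac{p-q}{2\sqrt{pq}},\qquad
1-tG_\eta'=\frac{(pk_1+qk_0)-t^2(qk_1+pk_0)}{D}.
\end{equation}

Let $(z,s)$ be the point with coordinates $(p,t,1)$, and write $R=R_M(z,s)$. Result~\ref{sub} provides other coordinates $(p_*,\xi_*,r_*)$ of the same point, at which $M/r_*$ is balanced with transmission $|h_*|\le\varepsilon$. Let $P_*$ be the corresponding value of $P$. Balance means that $r_*^2=\tau(MRM^*)/\tau(R)=k_1/k_0$.

We claim that $|\xi_*|\le t$. We have $|z|^2+s^2=\beta/\alpha$ and $\alpha-\beta=(p-q)D$. By the first equation in \eqref{crit}, the number $1$ lies between $r_*$ and $(|z|^2+s^2)^{1/2}$. The function $r\mapsto r/(r^2+|z|^2+s^2)$ increases up to $r=(|z|^2+s^2)^{1/2}$ and then decreases. The claim now follows from \eqref{inverse}. Consequently
\begin{equation}\label{harnack}
\frac{1-\varepsilon t}{1+\varepsilon t}\le P_*\le\frac{1+\varepsilon t}{1-\varepsilon t}.
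\end{equation}

With $\Gamma_0=\tau(R)$ and $\Gamma_1=\tau(MRM^*)$, consider the number
\[
\big(\Gamma_1+(|z|^2+s^2)\Gamma_0\big)^2-4|z|^2\Gamma_0\Gamma_1 .
\]
By \eqref{coord}, in the coordinates $(p,t,1)$ it equals $D^{-2}[(\alpha k_1+\beta k_0)^2-4t^2k_0k_1]$. In the balanced coordinates the same expression equals $P_*^2$, by Lemma~\ref{one}. Now
\begin{align*}
\alpha k_1+\beta k_0&=(pk_1+qk_0)+t^2(qk_1+pk_0),\\
(pk_1+qk_0)(qk_1+pk_0)&=k_0k_1+pq(k_1-k_0)^2 .
\end{align*}
Together with \eqref{crit}, these identities give
\begin{equation}
P_*^2=(1-tG_\eta')^2+t^2\eta^2/D^2 .
\end{equation}

Fix $t_1<1$. For small $\eta$, this identity and \eqref{harnack} show that $1-tG_\eta'$ does not vanish on $[0,t_1]$. It equals $1$ at $t=0$, so it is positive, and $P_*-t\eta/D\le1-tG_\eta'\le P_*$. Hence
\[
-\frac{2\varepsilon}{1-\varepsilon t}\le G_\eta'(t)\le\frac{2\varepsilon}{1+\varepsilon t}+\frac\eta D .
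\]
Integrate over $[0,t_1]$, let $\eta\downarrow0$, and then let $t_1\uparrow1$. By \eqref{end},
\[
1-\varepsilon\le\Delta(1-M)\,e^{-G_0(0)/2}\le1+\varepsilon .
\]

The number $G_0(0)=\sup_p\tau\log(pM^*M+q)$ is the same for $M$ and $UM$. Every solution for $UM$ has $h=0$, because $U$ has transmission zero. The same argument with $0$ in place of $\varepsilon$ gives $\Delta(1-UM)=e^{G_0(0)/2}$. \qed

\subsection{Proof of the main Result \ref{main}}

Suppose first that $A$ is a multiple of a unitary. We may assume that it is unitary, and (ii) is then trivial. Balance forces $r=1$, and $\tau(K)=D\,\tau(|1-\xi M_n|^{-2})$ is the Poisson integral of $\rho_{M_n}$. By Result~\ref{sub}, Lemma~\ref{one} and the first step of Appendix~\ref{detproof}, for large $n$ it lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal, for every $\xi\in\DD$. So $\rho_{M_n}$ has a density between these bounds with respect to the uniform measure on the circle. Since $\varepsilon\to0$, (i) follows.

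From now on $A^*A$ is not a scalar. Put $p_A=1-\tau(\ker A)$. Let $I=[0,p_1]$, where $p_1=1$ if $A$ is invertible and $p_1\in(0,p_A)$ is arbitrary otherwise. Constants may depend on $A$, $p_1$ and $\kappa$. Since $\kappa>\chi(A)$ is arbitrary, powers of $n$ can be absorbed in $O(\kappa^n)$.

\paragraph{Step 1: an analytic family of solutions.} The balance condition for $Y=A/r$ is $b(p,\omega,r)=0$, where
\[
b(p,\omega,r)=\tau\big[(Y^*Y-1)\,Q_{p,\omega}(Y)^{-1}\big].
\]
At $\omega=0$ and for $p\in I$, the operator $Q=pY^*Y+q$ is invertible, and
\begin{equation}\label{derivs}
r\,\partial_rb=-2\tau(Y^*Y\,Q^{-2})<0,\qquad \partial_pb=-\tau\big((Y^*Y-1)^2Q^{-2}\big)<0 .
\end{equation}
So $b(p,0,\cdot)$ has at most one zero $r_0(p)$. For $0<p<p_A$ it is given by \eqref{axis}, which says that $r_0(p)=S_{A^*A}(-p)^{-1/2}$. At the ends, $r_0(0)=\|A\|_2$ and, if $A$ is invertible, $r_0(1)=\|A^{-1}\|_2^{-1}$.

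The implicit function theorem gives a real-analytic zero $\mathsf r(p,\omega)$ on a neighbourhood of $I\times\{0\}$ in $\mathbb R\times\C$, with $\mathsf r(p,0)=r_0(p)$. By \eqref{derivs}, $r_0'<0$ on $I$. Formula \eqref{trans} defines a real-analytic function $\mathsf h(p,\omega)$ there, and $|\mathsf h(p,0)|\le\chi(A)$ on $I$ by the proof of Lemma~\ref{gap}.

Choose $\chi_1\in(\chi(A),\kappa)$. Choose also a compact interval $I'$ containing $I$ in its interior, and $\delta\in(0,1)$, such that $|\mathsf h|\le\chi_1$ on $I'\times\{|\omega|\le\delta\}$. For large $n$, and for all $p\in I'$ and $|\xi|\le2$, the map
\[
\omega\mapsto\xi\,\mathsf h(p,\omega)^{n-1}
\]
sends the disc $|\omega|\le\delta$ into its interior, with Lipschitz constant $O(n\chi_1^n)$. Its fixed point $\omega(p,\xi)$ is real-analytic. It is $O(\chi_1^n)$, and its first derivatives are $O(n\chi_1^n)$. Define
\[
r(p,\xi)=\mathsf r(p,\omega(p,\xi))^n,\qquad \lambda(p,\xi)=\xi\,\mathsf h(p,\omega(p,\xi))^n .
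\]
Then, in $C^1$ norm,
\begin{equation}\label{C1}
\log r(p,\xi)=n\log r_0(p)+O(\kappa^n),\qquad \lambda(p,\xi)=O(\kappa^n).
\end{equation}
For $p\in I'\cap(0,1)$ and $|\xi|<1$ we have constructed a solution of \eqref{system}, so \eqref{green} holds for $M_n$. By \eqref{coord}, $s$ vanishes on the three faces $|\xi|=1$, $p=0$ and $p=1$. They will give the ring, its exterior and its hole.

\paragraph{Step 2: the face $|\xi|=1$.} With $\xi=e^{-i\varphi}$ we have $\alpha=1$ and $z=e^{i\varphi}r(p,e^{-i\varphi})$. By \eqref{C1}, $\partial_p\log r\le-cn$ on $I$ for some $c>0$. So $(p,\varphi)\mapsto z$ is an analytic diffeomorphism from $I\times(\mathbb R/2\pi\mathbb Z)$ onto the closed ring $\mathcal R_n$ bounded by
\[
r_+(\varphi)=r(0,e^{-i\varphi}),\qquad r_-(\varphi)=r(p_1,e^{-i\varphi}).
\]
For $0<p<p_1$, the function $s=r\sqrt{pq}\,D/\alpha$ vanishes on this face and has nonzero derivative in $|\xi|$. Thus $(p,\xi)\mapsto(z,s)$ is a local diffeomorphism there, and $|\xi|<1$ corresponds to $s>0$. We may therefore let $s\downarrow0$ in \eqref{green}, locally uniformly in the interior of $\mathcal R_n$. This gives
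\begin{equation}\label{bulk}
z\,\g_{M_n}(z)=\frac1{1-\lambda}-pP,\qquad |z|^2\mathcal O_{M_n}(z)=pq\,P^2 .
\end{equation}

Put $x=\frac1n\log|z|$. In the variables $(x,\varphi)$, the measure $\pi^{-1}\partial_{\bar z}\g_{M_n}$ has density
\[
\frac1{2\pi}(\partial_x+in\,\partial_\varphi)(z\g_{M_n}).
\]
As functions of $(p,\varphi)$, we have $z\g_{M_n}=1-p+O(\kappa^n)$ and $x=\log r_0(p)+O(\kappa^n)$ in $C^1$ norm. The density therefore equals
\begin{equation}\label{density}
\frac{1}{2\pi\,|(\log r_0)'(p)|}+O(\kappa^n).
\end{equation}
It is positive for large $n$, and it is real-analytic up to the boundary of $\mathcal R_n$.

By \eqref{HL}, the first term of \eqref{density} is the density of $\rho_{UA}$, in logarithmic polar coordinates, at radius $r_0(p)$. It is Lipschitz in $p$. Hence the restriction of $\widehat\rho_n$ to the interior of $\Phi_n(\mathcal R_n)$ is within $O(\kappa^n)$, in total variation, of the restriction of $\rho_{UA}$ to $\{r_0(p_1)<|z|<r_0(0)\}$. The latter has mass $p_1$.

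If $A$ is invertible, this proves $\|\widehat\rho_n-\rho_{UA}\|_{\TV}=O(\kappa^n)$. Otherwise, \eqref{atom} gives $\widehat\rho_n(\{0\})\ge1-p_A=\rho_{UA}(\{0\})$. The two probability measures then have common mass at least $1-p_A+p_1-o(1)$. Letting $p_1\uparrow p_A$ proves (i).

\paragraph{Step 3: the faces $p=0$ and $p=1$.} For $p=0$ and $\xi=te^{-i\varphi}$ with $0<t\le1$, we have $z=e^{i\varphi}r(0,\xi)/t$. By \eqref{C1}, $\partial_t\log|z|=-1/t+O(\kappa^n)<0$. So $\xi\mapsto z$ is a diffeomorphism onto the region $|z|\ge r_+(\varphi)$.

For $0<t<1$, the function $s^2=r^2pqD^2/\alpha^2$ vanishes on this face and has positive derivative in $p$. Thus $(p,\xi)\mapsto(z,s^2)$ is a local analytic diffeomorphism, and $p>0$ corresponds to $s^2>0$. By \eqref{green}, for each fixed $z$ with $|z|>r_+(\varphi)$, the function
\[
s^2\mapsto\tau\big[(|M_n-z|^2+s^2)^{-1}\big]
\]
extends analytically across $0$. By Stieltjes inversion, the law of $|M_n-z|^2$ gives no mass to a neighbourhood of $0$. Since $\tau$ is a faithful trace, $M_n-z$ is invertible. This is the criterion of Hall and Ho \cite[Theorem 2.6]{HH}. On the other hand, Step 2 shows that $\mathcal R_n\subset\supp\rho_{M_n}\subset\spec M_n$. The spectral radius is therefore $\max_\varphi r_+(\varphi)$, and \eqref{C1} gives (ii).

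Now let $A$ be invertible. For $p=1$ we have $z=\bar\xi\,r(1,\xi)$, which by \eqref{C1} is a diffeomorphism from $\overline\DD$ onto the region $|z|\le r_-(\varphi)$. For $|\xi|<1$, the function $s^2$ has a simple zero at $p=1$. The same argument shows that the open hole contains no spectrum. This proves \eqref{ring}.

Near the two boundary curves, $z\g_{M_n}$ is given on both sides by the single expression $(1-\lambda)^{-1}-pP/\alpha$, evaluated on adjacent faces. So $\g_{M_n}$ agrees almost everywhere with a continuous function that is $C^1$ up to the curves from each side. Its derivative $\partial_{\bar z}\g_{M_n}$ then gives the curves no mass, and $\rho_{M_n}$ is absolutely continuous. Finally, $F_{UA}$ is Lipschitz, so $F_{UA}(|z|^{1/n})=q+O(\kappa^n)$ on the ring. The overlap formula follows from \eqref{bulk}. This proves (iii).

\paragraph{Step 4: the exact rate.} Step 2 gives the upper bound in (iv). For the lower bound we may assume $\chi(A)>0$. Take $p\in(0,1)$ with $\chi_0:=|\mathsf h(p,0)|>0$; the number $\chi_0$ can be made arbitrarily close to $\chi(A)$. Since $n\,\omega(p,\xi)\to0$, we have $\lambda=\xi\,\mathsf h(p,0)^n(1+o(1))$, uniformly on $|\xi|=1$. Choose $\xi$ so that $\xi\,\mathsf h(p,0)^n$ is purely imaginary. At the corresponding point $z$, equation \eqref{bulk} gives, for large $n$,
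\[
|\Im(z\g_{M_n}(z))|\ge\tfrac12\chi_0^n .
\]

Let $\nu=\rho_{M_n}-\rho_{UM_n}$. Both measures have bounded densities, so their Cauchy transforms are continuous. By rotation invariance, $z\g_{UM_n}(z)$ is real. For large $n$ the disc $|\zeta-z|\le|z|/2$ lies inside both rings, and by \eqref{density} the density of $\nu$ there is $O(\kappa^n)|z|^{-2}$. Splitting the integral at $|\zeta-z|=\eta|z|$, we get for $0<\eta\le1/2$
\[
\tfrac12\chi_0^n\le|z|\int\frac{|\nu|(d\zeta)}{|z-\zeta|}\le C\eta\,\kappa^n+\frac{|\nu|(\C)}\eta .
\]
Take $\eta=c(\chi_0/\kappa)^n$ with $c$ small. Then $|\nu|(\C)\ge c'(\chi_0^2/\kappa)^n$. The bijection $\Phi_n$ preserves total variation. Letting $\chi_0$ and $\kappa$ tend to $\chi(A)$ proves (iv). \qed

\subsection{Proof of Result \ref{uniform}}

We check that Step 1 holds uniformly. All constants below depend only on $C$. Let $A$ be one of the factors. Then
\[
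1/C\le\|A^*A-|\tau(A)|^2\|_2\le2C\,\|A-\tau(A)\|_2 .
\]
By \eqref{dist} and Lemma~\ref{gap}, $\chi(A)$ is bounded by a constant smaller than $1$.

We have $r_0(p)\in[1/C,C]$. For $(p,\omega,r)$ in a fixed neighbourhood of $[0,1]\times\{0\}\times[1/C,C]$, the operator $Q_{p,\omega}(A/r)$ and its inverse are uniformly bounded. So are the derivatives of $b$ of each order. Both derivatives in \eqref{derivs} are bounded away from zero, the second because $\|Y^*Y-1\|_2\ge1/(Cr^2)$. The functions $\mathsf r_j,\mathsf h_j$ of the different factors are therefore defined on a common set $I'\times\{|\omega|\le\delta\}$. There they have uniformly bounded $C^2$ norms and satisfy $|\mathsf h_j|\le\chi_1<1$ and $\partial_p\mathsf r_j(p,0)\le-c$.

For large $n$ and $|\xi|\le2$, the map
\[
(\omega_j)_j\mapsto\Big(\xi\prod_{k\ne j}\mathsf h_k(p,\omega_k)\Big)_j
\]
preserves the polydisc of radius $\delta$ and has Lipschitz constant $O(n\chi_1^n)$ in the maximum norm. Its fixed point is real-analytic in $(p,\xi)$ and is $O(n\chi_1^n)$ in $C^1$ norm. Put
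\[
r=\prod_j\mathsf r_j(p,\omega_j),\qquad \lambda=\xi\prod_j\mathsf h_j(p,\omega_j),\qquad r_0(p)=\prod_j\mathsf r_j(p,0)^{1/n}.
\]
Then \eqref{C1} holds for any $\kappa\in(\chi_1,1)$. The function $\log r_0$ is uniformly bounded in $C^2$, and its derivative is negative and bounded away from zero. By \eqref{HL} and the multiplicativity of the $S$-transform, $\rho_{UM}(|z|>r_0(p)^n)=p$.

Steps 2 and 3, with $p_1=1$, use only these properties. They give the stated conclusions with errors $O(\kappa^n)$. Increasing $\kappa$ and $n_0$ removes the constants. \qed

\end{document}
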